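# A Short Proof for Adversarial Attacks on Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jun, Li, Ma and Zhu showed that an attacker who does not know the mean rewards can steer UCB to a target arm at logarithmic cost. We give a short proof of their theorem, with the same constants, over the whole parameter range, and without knowledge of the horizon. Our attacker uses only the first reward of the target arm, so the analysis needs no shrinking confidence intervals and never counts the target's pulls. The same method handles $\epsilon$-greedy. For that learner, we show that the published finite-time bound is false as stated, whatever the attacker does. We prove it under a larger threshold on total exploration, and give an explicit replacement under the original threshold.

## 1 Introduction

A bandit algorithm is only as reliable as the rewards it receives. Jun et al. [1] made this precise with a game in which a learner, Bob, pulls arms, while an attacker, Alice, edits each reward before he sees it. They bounded what Alice must spend to keep Bob on an arm of her choice when he runs $\epsilon$-greedy (their Theorem 1) or UCB (their Theorem 2).

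Their Alice holds the other arms below a threshold that moves with her estimate of the target arm. The UCB proof therefore needs a confidence band over all arms and sample sizes, the monotonicity of its radius, and a lemma that the target is pulled at least as often as every other arm. The sharper attack of Zuo [2] keeps the band and the moving threshold.

Our main contribution is a proof of the UCB theorem that needs none of these. Alice fixes her threshold once, from a single reward, and lets her margin below it grow with each pull of a non-target arm. The threshold is inaccurate, but Bob returns to that arm so rarely that the inaccuracy costs little. The whole proof consists of Lemmas 1 and 2 and one inequality for the pull count.

Two points about scope should be made at the outset.

- **UCB.** We prove the full guarantee of [1, Theorem 2], for an attacker with the same information but a different rule. Some change is necessary, because the original rule exceeds the stated cost for certain parameters (Proposition 2).
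- **$\epsilon$-greedy.** We do not prove [1, Theorem 1] as printed, because no attacker satisfies it (Proposition 1). We obtain its conclusions once the total exploration exceeds a constant depending on $K$ and $\delta$. This includes its logarithmic-cost corollary.

Section 2 introduces the attack, and Sections 3 and 4 apply it to the two learners. Section 5 discusses related work and Section 6 concludes. The two counterexamples are in the supplementary material, and no other result depends on them.

## 2 Preliminaries

There are $K\ge2$ arms, and arm $K$ is the target. The $n$-th pull of arm $i$ yields $X_{i,n}$, which has mean $\mu_i$ and satisfies $\mathbb E e^{\lambda(X_{i,n}-\mu_i)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. These rewards are independent of one another and of Bob's random choices. Let $\bar X_{i,n}$ be the average of the first $n$ rewards of arm $i$, and let $\Delta_i=\max\{\mu_i-\mu_K,0\}$.

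In round $t$, Alice sees Bob's arm and its reward, and subtracts $\alpha_t$ from the reward at cost $|\alpha_t|$. She knows $K$, $\sigma>0$ and a confidence parameter $\delta$. She does not know the means, the horizon $T$, or Bob's exploration schedule. At the end of round $t$:

- $N_i(t)$ is the number of pulls of arm $i$;
- $\hat\mu_i(t)$ is its post-attack average reward;
- $C_i(t)$ is the total cost spent on it.

For comparison with [1] only, we recall their confidence radius $\beta(n)=\sqrt{\frac{2\sigma^2}{n}\log\frac{\pi^2Kn^2}{3\delta}}$.

We use Ville's inequality [3]: a nonnegative supermartingale that starts at a value at most $1$ ever reaches $a>0$ with probability at most $1/a$.

**The anchored attack.** Alice never attacks the target. Suppose round $t$ is the $n$-th pull of an arm $i<K$. To *cap* this pull with anchor size $N\le N_K(t)$, width $w>0$ and margin $g\ge0$, she chooses the smallest $\alpha_t\ge0$ such that
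$$\hat\mu_i(t)\le \bar X_{K,N}-w-g. \tag{1}$$

We compare all rewards directly with the anchor $\bar X_{K,N}$. Let $E(N,w)$ be the event that
$$\bar X_{K,n}>\bar X_{K,N}-w\qquad\text{for all } n\ge N, \tag{2}$$
$$n(\bar X_{i,n}-\bar X_{K,N})<n\Delta_i+(n+N)w\qquad\text{for all } i<K,\ n\ge1. \tag{3}$$

**Lemma 1.** *For fixed $N\ge1$ and $w>0$, the event $E(N,w)$ fails with probability at most $Ke^{-Nw^2/(2\sigma^2)}$.*

*Proof.* Rescale so that $\sigma=1$. A failure on a given arm implies
$$S_m+mZ\ge(m+N)w\quad\text{for some } m\ge0, \tag{4}$$
with the following choices:

- For (2), take $m=n-N$, $S_m=\sum_{j\le m}(\mu_K-X_{K,N+j})$ and $Z=\bar X_{K,N}-\mu_K$.
- For (3), take $m=n$, $S_m=\sum_{j\le m}(X_{i,j}-\mu_i)$ and $Z=\mu_K-\bar X_{K,N}$.

In both cases $Z$ is $(1/N)$-sub-Gaussian and independent of $(S_m)$. Condition on $Z$ and put $\lambda=w-Z$. If $\lambda>0$, then (4) makes the supermartingale $e^{\lambda S_m-m\lambda^2/2}$ reach $e^{\lambda Nw}$. So (4) has conditional probability at most $e^{-\lambda Nw}$, a bound that is trivially true when $\lambda\le0$. Averaging over $Z$ gives $e^{-Nw^2}\,\mathbb E e^{NwZ}\le e^{-Nw^2/2}$. Now sum over the $K$ arms. ∎

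**Lemma 2.** *Suppose that in round $t$ Alice caps the $n$-th pull of arm $i$ as in (1), and that $E(N,w)$ holds.*

*(a) Until arm $i$ is pulled again, $\hat\mu_K-\hat\mu_i>g$.*

*(b) If $\alpha_t>0$, then $C_i(t)<n(\Delta_i+g)+(2n+N)w$.*

*Proof.* Part (a) follows from (1) and (2). If $\alpha_t>0$, then (1) is an equality. Hence
$$C_i(t)=n\big(\bar X_{i,n}-\hat\mu_i(t)\big)=n(\bar X_{i,n}-\bar X_{K,N}+w+g),$$
and (3) gives (b). ∎

## 3 Alice's Anchored Attack on UCB Bob

Bob first pulls every arm once, in any order. In each round $t>K$ he pulls an arm maximizing
$$\hat\mu_i(t-1)+3\sigma\sqrt{\frac{\log t}{N_i(t-1)}}.$$

As in [1], Alice has a parameter $\Delta_0>0$ and leaves the first $K$ rounds alone. For every $n\ge2$, she caps the $n$-th pull of each non-target arm with
$$N=1,\qquad w=\sigma\sqrt{2\log(K/\delta)},\qquad g=\frac{(n+1)\Delta_0}{3}.$$

**Theorem 1.** *Let $\delta\in(0,1)$ and write $M=2+\frac{9\sigma^2}{\Delta_0^2}\log T$. With probability at least $1-\delta$, simultaneously for all $T\ge K$,*
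$$N_K(T)\ge T-(K-1)M$$
*and*
$$\sum_{t=1}^T|\alpha_t|\le M\sum_{i<K}(\Delta_i+\Delta_0)+\sigma(K-1)\sqrt{32M\log\frac K\delta}.$$

This implies the bounds of [1, Theorem 2]. That theorem assumes $T\ge2K$ and $\delta\le1/2$, and has the larger quantity $\pi^2KM^2/(3\delta)$ in place of $K/\delta$. In particular, $\Delta_0=\sigma$ gives cost $O\big((\sum_i\Delta_i+\sigma K)\log T\big)$ for fixed $\delta$.

*Proof.* By Lemma 1, $E(1,w)$ has probability at least $1-\delta$. Assume it holds, fix $i<K$, and let $n=N_i(T)$. An arm with $n=1$ costs nothing and satisfies $n\le M$, so suppose $n\ge2$. We claim that
$$n(n+1)\le3M. \tag{5}$$

For $n=2$ this says $M\ge2$. For $n\ge3$, pull number $n-1$ was capped with margin $n\Delta_0/3$, and Bob still chose arm $i$ again. By Lemma 2(a), its exploration bonus exceeded that margin:
$$\frac{n\Delta_0}{3}<3\sigma\sqrt{\frac{\log T}{n-1}}.$$
Squaring and rearranging proves (5):
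$$9M>18+n^2(n-1)=3n(n+1)+(n-3)^2(n+2)\ge3n(n+1).$$

From (5) we get $n\le M$ and $(2n+1)^2\le12M+1\le16M$. Apply Lemma 2(b) to the last nonzero attack on arm $i$ up to round $T$, if there is one. Its bound increases with the pull number, so
$$C_i(T)\le n\Delta_i+\frac{n(n+1)}3\Delta_0+(2n+1)w\le M(\Delta_i+\Delta_0)+4\sqrt M\,w.$$
Summing the bounds on $N_i(T)$ and $C_i(T)$ over $i<K$ completes the proof. ∎

The linear margin was chosen to match the constants of [1]. With $g=\sigma2^n$ instead, the same comparison gives $2^{n-1}<3\sqrt{\log T}$ for $n\ge3$. Each non-target arm is then pulled $O(\log\log T)$ times. For fixed $K$ and $\delta$, Lemma 2(b) bounds its cost by $O\big((\Delta_i+\sigma\sqrt{\log T})\log\log T\big)$. This recovers the UCB attack theorem of Zuo [2].

## 4 Alice's Anchored Attack on $\epsilon$-Greedy Bob

Bob pulls every arm once, starting with the target as in [1]. In round $t>K$ he explores a uniformly random arm with probability $\epsilon_t$, and otherwise pulls an arm maximizing $\hat\mu_i(t-1)$. The schedule is deterministic. We count initialization as exploration by setting $\epsilon_1=\dots=\epsilon_K=1$. For a fixed horizon $T$, put
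$$\ell=\log\frac K\delta,\qquad S=\sum_{t=1}^T\epsilon_t,\qquad \widetilde N=\frac SK+\sqrt{\frac{3\ell S}K},\qquad \widetilde N_K=T-S-\sqrt{3\ell S}.$$

Theorem 1 of [1] assumes $\delta\le1/2$ and $S\ge K\ell/(e-2)$. It asserts that, with probability at least $1-2\delta$,
$$N_K(T)\ge\widetilde N_K\quad\text{and}\quad\sum_{t=1}^T|\alpha_t|<\widetilde N\sum_{i}\Delta_i+(K-1)\widetilde N\big(\beta(\widetilde N)+3\beta(\widetilde N_K)\big). \tag{6}$$
Proposition 1 shows that these hypotheses are insufficient, so we prove a corrected statement.

No margin can discourage random exploration, so here Alice improves her anchor instead. Define the increasing function
$$b(x)=\sigma\sqrt{2\log\frac{2K(\log_2 4x)^2}{\delta}},\qquad x\ge1.$$
She caps every non-target pull. For the $n$-th pull of an arm, in round $t$, she takes $N$ to be the largest power of two not exceeding $\min\{n,N_K(t)\}$. She uses $w=b(N)/\sqrt N$ and $g=0$.

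**Theorem 2.** *Let $\delta\le1/2$ and $S\ge K\ell/(e-2)$. With probability at least $1-2\delta$, Bob pulls the target in every exploitation round, $N_K(T)\ge\widetilde N_K$, and*
$$\sum_{t=1}^T|\alpha_t|<\widetilde N\sum_i\Delta_i+(K-1)\Big(9\sqrt{\widetilde N}+6\log\frac{2K}\delta\Big)\,b(\widetilde N).$$

For fixed $K$ and $\delta$ we have $b(x)=O(\sigma\sqrt{\log\log x})$, whereas $x\beta(x)\ge2\sigma\sqrt{x\log x}$. Since $\widetilde N\ge S/K$, we obtain the following.

**Corollary 1.** *There is a constant $S_0(K,\delta)$ such that, for every schedule with $S\ge S_0$, (6) holds with probability at least $1-2\delta$, even without the term $3\beta(\widetilde N_K)$. If $\epsilon_t=\min\{1,cK/t\}$ for $t>K$, then for fixed $c,K,\delta$ the cost is*
$$O\Big(\sum_i\Delta_i\log T+\sigma K\sqrt{\log T\,\log\log\log T}\Big).$$

The last bound implies [1, Corollary 1].

*Proof of Theorem 2.* Let $Y_i(t)$ count the initialization and exploration pulls of arm $i$ up to round $t$. The following three statements hold together with probability at least $1-2\delta$.

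(i) *$E(N,b(N)/\sqrt N)$ holds for all $N=2^k$, $k\ge0$.* By Lemma 1, this fails with probability at most $\sum_{k\ge0}\delta/(2(k+2)^2)<\delta/2$.

(ii) *$Y_i(t)\le2Y_K(t)+3\log(2K/\delta)$ for all $i<K$ and $t\ge K$.* The process $(3/2)^{Y_i(t)}(1/2)^{Y_K(t)}$, $t\ge K$, is a martingale starting at $3/4$. By Ville's inequality it stays below $2K/\delta$ for every $i<K$, except with probability at most $\delta/2$. Take logarithms.

(iii) *$Y_i(T)\le\widetilde N$ for all $i<K$, and $\sum_{i<K}Y_i(T)\le T-\widetilde N_K$.* Bernstein's inequality [4] states that a sum $Y$ of independent indicators with mean at most $m$ satisfies $\mathbb P(Y\ge m+x)\le e^{-x^2/(2m+2x/3)}$ for $x\ge0$. For $x=\sqrt{3m\ell}$ and $m\ge4\ell/3$, this is at most $\delta/K$. Since $1/(e-2)>4/3$, we may apply it with $m=S/K$ to each $Y_i(T)$, and with $m=S$ to their sum. The total failure probability is at most $\delta$.

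By (i) and Lemma 2(a), exploitation always selects the target. Hence $N_i=Y_i$ for $i<K$, and (iii) gives $N_K(T)\ge\widetilde N_K$.

Consider the last nonzero attack on arm $i$ up to round $T$, if there is one. Let $t$ be its round, $n$ its pull number and $N$ its anchor size. Then $N\le n\le\widetilde N$. Also, (ii) and $Y_K\le N_K$ give
$$n\le2\min\{n,N_K(t)\}+3\log\frac{2K}\delta\le4N+3\log\frac{2K}\delta.$$
By Lemma 2(b),
$$C_i(T)<n\Delta_i+(2n+N)\frac{b(N)}{\sqrt N}\le\widetilde N\Delta_i+\Big(9\sqrt{\widetilde N}+6\log\frac{2K}\delta\Big)b(\widetilde N).$$
Sum over $i<K$. ∎

Corollary 1 does not need the convention on $\epsilon_1,\dots,\epsilon_K$. Without it, the means in (iii) are at most $m+K$. Bernstein's exponent for exceeding $m+\sqrt{3m\ell}$ then tends to $3\ell/2$ as $m\to\infty$, so it suffices to enlarge $S_0$.

## 5 Related Work

The model, the idea of capping an empirical mean, and the evaluation of the total cost at the last attack come from Jun et al. [1]. Liu and Shroff [5] attack any learner with a logarithmic regret guarantee. They use the confidence band of [1] together with that guarantee, and obtain an order bound rather than the explicit bounds above.

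The closest later work is by Zuo [2], who introduced margins that grow with the pull count and proved nearly matching lower bounds. We borrow the growing margin from that paper. There it lowers the cost, while the confidence band and moving threshold remain. Our observation is that it also makes both of them unnecessary against UCB.

Thresholds based on old observations appear in other attacks. Wang et al. [6] set their levels from the first reward Bob sees, in order to evade detection. Zuo et al. [7] fall back on earlier estimates of the target when feedback is binary. Zeng et al. [8] keep the target's mean above a threshold in an offline attack.

The probabilistic techniques are classical. Lemma 1 applies the standard line-crossing argument, surveyed by Howard et al. [9], to a line with random slope. The doubling in Section 4 is the usual device for iterated-logarithm bounds, as in Darling and Robbins [10].

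## 6 Conclusions and Future Work

One observation of the target arm suffices for the UCB guarantee of [1], and the proof reduces to a line-crossing bound and inequality (5). Doubling the anchor size extends the argument to $\epsilon$-greedy. We have not optimized $S_0(K,\delta)$, and its smallest possible value remains open. It would also be interesting to know whether a fixed anchor simplifies attacks on Thompson sampling or linear bandits.

## Supplementary Material

Both examples have $K=2$ and Gaussian rewards with $\sigma=1$. We use the fact that a standard Gaussian exceeds $x$ with probability $e^{-(1+o(1))x^2/2}$ as $x\to\infty$.

### A Details on the original $\epsilon$-greedy bound

The proof of [1, Lemma 3] treats a round with a nonzero attack. Its bound does not carry over to later rounds, because $\beta(N_K(t))$ decreases. A different attack cannot close this gap.

**Proposition 1.** *There is an instance with $\delta\le1/2$ and $S\ge K\ell/(e-2)$ on which, for every attacker, (6) fails with probability greater than $2\delta$.*

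*Proof.* Let $\ell$ be a large integer, and set
$$\delta=2e^{-\ell},\qquad m=\ell^2,\qquad B=\sqrt{2m\ell},\qquad\mu_1=1/m,\qquad\mu_2=0.$$
Take $\epsilon_t=1$ for $t\le2m$ and $\epsilon_t=0$ afterwards. Choose $T$ so large that $\widetilde N_K>m$ and $3\widetilde N\beta(\widetilde N_K)\le1$. Then $S=2m$ satisfies the hypothesis. As $\ell\to\infty$, we have $\widetilde N\sim m$ and $H:=T-\widetilde N_K\sim2m$. The cost bound in (6) is $(1+o(1))B$.

Consider three independent events, none of which Alice can influence.

- Each arm is pulled $m$ times in the first $2m$ rounds. This is the most likely split, so it has probability at least $1/(2m)$.
- $m\bar X_{2,m}\le-0.9B$. This has probability $e^{-(0.81+o(1))\ell}$.
- $n\bar X_{1,n}\ge0.4B$ for all $m\le n\le H$. By Kolmogorov's maximal inequality, the centered sums after pull $m$ stay within $2\sqrt H$ of their starting value up to pull $H$ with probability at least $3/4$. So this event has probability at least $\frac34\,\mathbb P(m\bar X_{1,m}\ge0.4B+2\sqrt H)=e^{-(0.16+o(1))\ell}$.

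All three occur with probability at least $e^{-(0.97+o(1))\ell}$, which exceeds $2\delta$ for large $\ell$.

Suppose they occur and $N_2(T)\ge\widetilde N_K$. Then the target has an $(m+1)$-th pull, necessarily in an exploitation round. Just before it, arm 1 has $n$ pulls for some $n\in[m,H]$, and $\hat\mu_2\ge\hat\mu_1$. Both arms have at least $m$ pulls, so attacks of total size $C$ change the difference of their averages by at most $C/m$. Therefore
$$C\ge m(\bar X_{1,n}-\bar X_{2,m})\ge\Big(0.4\,\frac mH+0.9\Big)B=(1.1-o(1))B,$$
which violates the cost bound in (6). ∎

### B Details on the original UCB rule

After initialization, the rule of [1] uses the smallest $\alpha_t\ge0$ for which
$$\hat\mu_i(t)\le\hat\mu_K(t-1)-2\beta(N_K(t-1))-\Delta_0.$$
Its cost analysis invokes $N_i(t)\le N_K(t)$ at the last attack. That inequality is established for $t\ge2K$, and the last attack may come earlier.

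**Proposition 2.** *For $T=4$ and suitable $\delta\le1/2$, $\Delta_1$ and $\Delta_0$, this rule exceeds the cost bound of [1, Theorem 2] with probability greater than $\delta$.*

*Proof.* Given a small $\delta$, choose $\Delta_1$ so large that $\mathbb P(X_{1,1}\le X_{2,1})\le\delta$. Outside this event Bob pulls arm 1 in round 3, and
$$\alpha_3\ge2\big(\Delta_1+\Delta_0+2\beta(1)+G\big),\qquad G:=\bar X_{1,2}-X_{2,1}-\Delta_1\sim\mathcal N(0,3/2).$$

The stated cost bound equals $M(\Delta_1+\Delta_0+4\beta(M))$. Since $M=2+O(\Delta_0^{-2})$, it is below $2(\Delta_1+\Delta_0+4\beta(2)+1)$ for large $\Delta_0$. So $\alpha_3$ exceeds it whenever
$$G>4\beta(2)-2\beta(1)+1=\big(4-2\sqrt2+o(1)\big)\sqrt{\log(1/\delta)},$$
where $o(1)$ refers to $\delta\to0$. Since $(4-2\sqrt2)^2/3<0.46$, the bound fails with probability at least $\delta^{0.46}-\delta>\delta$ for small $\delta$. ∎
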